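# How Much Can LocalSGD Beat PipeDream? A 4/π Law for Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

A pipeline with $S$ stages can be kept busy with stale weights, as in PipeDream (PD), or with $S$ replicas averaged every $H$ steps, as in the stage-distributed LocalSGD of Ilin and Richtárik (2026). Their experiments show that the winner depends on the objective. We ask how large the margin can be when both methods are tuned on the same problem, and we study this for least squares with an arbitrary mini-batch distribution. First, we prove a transfer theorem: whenever LocalSGD is mean-square stable with stepsize $\eta$, PD is stable with stepsize $\eta/(2S+2)$. Second, we determine the largest possible advantage of LocalSGD in linear convergence rate per unit time. On ill-conditioned problems and for $H\ge2$, it is $\frac4\pi\cdot\frac H{H+1}+O(S^{-1/2})$. In deep pipelines LocalSGD therefore gains at most about 27%, and it needs $H\ge4$ for any non-vanishing gain. Third, the comparison is asymmetric: PD can win by a factor approaching $S\,2^{S-1}$.

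## 1 Introduction

Pipeline parallelism places consecutive blocks of a model on $S$ devices. Keeping all of them busy requires about $S$ microbatches in flight, and these microbatches cannot see one another's updates. PD (Narayanan et al., 2019) applies their gradients to a single model and accepts the staleness. LocalSGD assigns each microbatch in flight to its own replica, and occasionally drains the pipeline to average the replicas.

Ilin and Richtárik (2026) compare the two designs. After $K$ block updates, their bound for a randomized proxy of PD contains a term $S^4/K$, and their bound for LocalSGD contains $S^3H^2/K$. At fixed $H$, this suggests an advantage for LocalSGD that grows with depth. Their experiments favor PD on a quadratic and on a language model, and LocalSGD on logistic regression.

Two worst-case upper bounds cannot rank two methods on a given problem, because that problem may be unusually easy for one of them. We therefore ask:

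> If an adversary chooses the data and the partition into stages to favor LocalSGD, and both stepsizes are then tuned, by what factor can LocalSGD win?

We make three contributions for convex quadratic finite sums.

1. **A transfer theorem.** Every stable LocalSGD stepsize yields an explicit stable stepsize for PD with its exact one-forward-one-backward (1F1B) delays (Theorem 4.1). The statement involves no gradient bound, variance constant or dimension.
2. **The sharp margin.** In deep pipelines the largest advantage of LocalSGD tends to $\frac4\pi\frac H{H+1}$ for every $H\ge2$ (Theorem 4.2). For $H=1$ we only locate it between $2/\pi$ and $1$.
3. **An unbounded reverse margin.** PD can be exponentially faster in $S$ than LocalSGD with any $H$ (Proposition 5.1).

### 1.1 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\rho$ for the spectral radius. Calligraphic letters denote linear maps on real symmetric matrices. For self-adjoint maps, $\preceq$ is the order of quadratic forms. The letters $C$, $C_0$ and $S_0$ denote absolute constants.

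## 2 Related Work

**Pipeline-parallel optimization.** Ilin and Richtárik (2026) analyze a randomized model of PD. Jung et al. (2026) treat Adam with stage-dependent delays. Maranjyan et al. (2026) prove convergence of conditional-gradient updates under the exact 1F1B order. These results are upper bounds over function classes. They do not compare the tuned rates of two schedules on one instance.

**Delays versus mini-batches.** Delayed SGD and mini-batch SGD have comparable worst-case guarantees (Arjevani et al., 2020; Stich and Karimireddy, 2020), including under coordinate-wise delays (Stich et al., 2021). Woodworth et al. (2020) compare LocalSGD with mini-batch SGD in the same sense. The stepsizes in these results come from class constants, which only give sufficient conditions. Our only hypothesis is that LocalSGD converges on the instance.

**Linear stability.** The recursion $x_{t+1}=x_t-ax_{t-\tau}$ is asymptotically stable if and only if
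$$0<a<2\sin\frac{\pi}{4\tau+2}\tag{1}$$
(Levin and May, 1976). Yang et al. (2021) apply this to pipelines. Giladi et al. (2020), the closest earlier work, deduce that an undelayed stepsize $\eta$ should become about $\pi\eta/(4\tau+2)$. This is the origin of our constant $4/\pi$, and our lower bound is a direct use of (1). Their rule concerns the mean iterate with one delay shared by all coordinates, where the dynamics diagonalize. Our contribution is the matching bound for second moments, when the Hessian, the mini-batch Hessians and the delays do not commute.

For undelayed SGD, exact mean-square criteria appear in Défossez and Bach (2015), Ma and Ying (2021), and Mulayoff and Michaeli (2024). We use their self-adjoint second-moment operator. Reducing mean-square stability to the spectral radius of a noise loop is standard (Bamieh and Filo, 2020), and Sharma et al. (2026) use it for local steps with outer momentum. Frequency-domain arguments for unequal delays are familiar from congestion control (Johari and Tan, 2001). Coordinate-dependent delays also occur in pipelined adaptive filters (Jones, 1992).

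## 3 Background: Two Schedules on One Clock

Let $f=\frac1M\sum_{m=1}^Mf_m$, where each $f_m$ is a quadratic on $\mathbb R^d$ with Hessian $A_m\succeq0$. Assume that $A=\frac1M\sum_mA_m$ is positive definite, with extreme eigenvalues $\mu$ and $L$, and put $\kappa=L/\mu$. An *instance* consists of these matrices and a partition of the coordinates into $S\ge2$ nonempty blocks. Mini-batch indices are independent and uniform.

We take $f_m(w)=\frac12w^\top A_mw$. For consistent linear systems, the iterates are then the errors. For general least squares, they are the differences between two runs that share their mini-batches.

**The timetable.** Each forward or backward operation takes one tick. In 1F1B, job $j\ge0$ runs forward on stage $s$ at tick $2j+s$ and backward at tick $2j+2S+1-s$. Thus $n$ jobs take $2(n+S-1)$ ticks. This is optimal, since the last stage performs $2n$ operations and must idle for $S-1$ ticks at each end.

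**PipeDream.** With weight stashing, this timetable gives
$$w_{t+1}=w_t-\gamma A_{m_t}z_t,\qquad z_t^{(s)}=w^{(s)}_{t-(S-s)},\tag{2}$$
where $w_t=w_0$ for $t<0$. One iteration costs two ticks.

**LocalSGD.** Following Ilin and Richtárik (2026), we use $S$ replicas. In each round, every replica starts from the common model and takes $H$ independent SGD steps of size $\eta$, after which the replicas are averaged. Jobs $j$ and $j+S$ belong to the same replica. They do not overlap in the timetable, so a round costs $2(SH+S-1)$ ticks. Let $\bar w_n$ be the model after $n$ rounds.

**Speed.** We measure the linear convergence rate per tick:
$$v_{\rm PD}(\gamma)=\inf_{w_0}\liminf_{t\to\infty}\frac{-\log\mathbb E\|w_t\|^2}{2t},\qquad v_{\rm LS}(\eta)=\inf_{\bar w_0}\liminf_{n\to\infty}\frac{-\log\mathbb E\|\bar w_n\|^2}{2n(SH+S-1)}.$$
A method is *stable* if its speed is positive. Write $v^\star_{\rm PD}$ and $v^\star_{\rm LS}$ for the suprema over stepsizes. The largest advantage of LocalSGD is
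$$Q_{S,H}=\lim_{\kappa_0\to\infty}\ \sup\left\{v^\star_{\rm LS}/v^\star_{\rm PD}:\ \text{instances with }\kappa\ge\kappa_0\right\}.$$
The supremum ranges over all dimensions, data sets and partitions. Some restriction on $\kappa$ is necessary: when every $A_m=I$, LocalSGD finishes in one round.

## 4 Transferring Stepsizes from LocalSGD to PipeDream

**Theorem 4.1 (Transfer).** *Suppose that LocalSGD with stepsize $\eta$ and period $H$ is stable on an instance. Let $\gamma=c\eta/(S+1)$, where either*

- *(a) $0<c\le\frac12$, or*
- *(b) $H\ge2$, $S\ge S_0$ and $0<c\le\frac\pi4-\frac{C_0}{\sqrt S}$.*

*Then PD with stepsize $\gamma$ is stable on that instance. Moreover, for each $\beta\in(0,1)$ there is $\kappa_0$, depending only on $S$ and $\beta$, such that $\kappa\ge\kappa_0$ implies*
$$v_{\rm PD}(\gamma)\ \ge\ (1-\beta)\Big(1-\frac4\kappa\Big)\,\frac{c\,(SH+S-1)}{H(S+1)}\ v_{\rm LS}(\eta).\tag{3}$$

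Appendices A to C contain the proof. It uses only that the delays are fixed integers in $[0,S-1]$, so it also covers SGD with one common delay. For $H=1$, LocalSGD is synchronous SGD with $S$ mini-batches per step. Part (a) then says that roughly half of the linearly scaled stepsize $\eta/S$ is always safe for PD.

**Theorem 4.2 (The $4/\pi$ law).** *For all $S\ge2$ and $H\ge1$,*
$$\frac{H}{(SH+S-1)\sin\frac{\pi}{4S-2}}\ \le\ Q_{S,H}\ \le\ \frac{2H(S+1)}{SH+S-1}.\tag{4}$$
*Uniformly in $H\ge2$,*
$$Q_{S,H}=\frac4\pi\cdot\frac H{H+1}+O(S^{-1/2}).\tag{5}$$
*If $H\ge1$ is also tuned on each instance, the largest advantage is $4/\pi+O(S^{-1/2})$.*

The proof is in Appendix D. The factor $H/(H+1)$ is the limiting utilization of LocalSGD. The factor $4/\pi$ is what PD loses on a noiseless problem whose sharpest direction lies in the first stage. The theorem says that, in the limit, no mini-batch noise and no coupling between stages can enlarge their product.

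| $H$ | 1 | 2 | 3 | 4 | 5 | tuned |
|---|---|---|---|---|---|---|
| Largest advantage as $S\to\infty$ | in $[2/\pi,\,1]$ | 0.849 | 0.955 | 1.019 | 1.061 | 1.273 |

*Table 1. A value below one means that PD wins on every sufficiently ill-conditioned instance once the pipeline is deep enough.*

**Proof idea.** A stale read mixes the eigenspaces of $A$, so noise reaches directions that it never reaches in a synchronous method. We therefore avoid comparing covariances in the semidefinite order. Instead we compare one quadratic form, evaluated at the Perron eigenvector of PD's noise loop.

At low frequencies, PD responds to noise almost as a synchronous method does. The remaining frequencies cost an additive term. For $H\ge2$, stability under two consecutive unaveraged steps limits the noise so strongly that this term vanishes as $S\to\infty$.

## 5 Which Schedule Has More to Gain?

No constant bounds the advantage of PD.

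**Proposition 5.1 (Exponential advantage of PD).** *For every $S\ge2$ and $q\in(0,1)$, there is a family of instances with $d=S$, $M=1$ and $\kappa\to\infty$ along which*
$$\liminf\ \frac{v^\star_{\rm PD}}{\sup_Hv^\star_{\rm LS}}\ \ge\ \frac S2(1+q)^S.$$

The proof, in Appendix D, uses the classical technique of pole placement. It spreads one sharp direction over the stages so that the delays form a stabilizing filter. These instances are finely tuned, and we do not claim that they are typical.

The two choices thus carry different risks on ill-conditioned least squares. Choosing PD in a deep pipeline costs at most a factor near $4/\pi$. Choosing LocalSGD can cost a factor that grows without bound in the depth.

## 6 Conclusion

On ill-conditioned least squares, the linear rate of tuned LocalSGD exceeds that of tuned PD by at most a constant factor. That constant tends to $4/\pi$ with depth, and a non-vanishing gain requires at least four local steps.

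The results concern constant stepsizes, independent sampling and asymptotic rates. They do not compare transients or noise floors, and they do not cover logistic regression. We have not optimized $C_0$ or $S_0$, so (4) is the usable bound at moderate depth. It remains open whether (5) holds for $H=1$.

## Appendix A. Consequences of LocalSGD Stability

Call a linear map *cone-preserving* if it maps positive semidefinite matrices to positive semidefinite matrices. We use two standard facts (Berman and Plemmons, 1994, Chapter 1):

- The spectral radius of a cone-preserving map is an eigenvalue with a positive semidefinite eigenvector.
- If $\mathcal P$ and $\mathcal P'-\mathcal P$ are cone-preserving, then $\rho(\mathcal P)\le\rho(\mathcal P')$.

Define the self-adjoint, cone-preserving maps
$$\mathcal A(X)=\mathbb E[A_mXA_m],\quad \mathcal N(X)=\mathbb E[(A_m-A)X(A_m-A)],\quad \mathcal D(X)=(I-\eta A)X(I-\eta A).$$
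Then $\mathcal A(X)=\mathcal N(X)+AXA$. Also $\mathcal A\succeq0$, because $\langle X,\mathcal AX\rangle=\mathbb E\|A_m^{1/2}XA_m^{1/2}\|_F^2$.

The replicas sample independently, so one round acts on $\mathbb E[\bar w\bar w^\top]$ by
$$\mathcal R=\Big(1-\frac1S\Big)\mathcal D^H+\frac1S(\mathcal D+\eta^2\mathcal N)^H.$$
Pairing $\mathcal R^n(\bar w_0\bar w_0^\top)$ with a Perron eigenvector shows that the rate $\rho(\mathcal R)$ is attained for some $\bar w_0$. Hence
$$v_{\rm LS}(\eta)=\frac{-\log\rho(\mathcal R)}{2(SH+S-1)}.$$

**Lemma A.1 (Necessary conditions).** *Suppose $\rho(\mathcal R)<1$. Put $\mathcal M=\mathcal D+\eta^2\mathcal N/S$ and $\alpha=1-\rho(\mathcal M)$.*

1. *We have $\eta L<2$ and $0<\alpha<2\eta\mu<4/\kappa$. For $\kappa>4$,*
$$v_{\rm LS}(\eta)\le\frac{H\alpha}{2(1-4/\kappa)(SH+S-1)}.\tag{6}$$
2. *Let $0\le\nu\le\alpha/(2\eta)$, $\gamma=c\eta/(S+1)$ and $B=S\gamma(A-\nu I)$. Then $0\prec B\prec2cI$ and*
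$$S\gamma^2\mathcal A\preceq\mathcal B_c,\qquad\text{where }\ \mathcal B_c(X)=c(BX+XB)-BXB.\tag{7}$$
3. *If $H\ge2$ and $c\le1$, then $\|S\gamma^2\mathcal A\|\le5/\sqrt S$.*

*Proof.* Expand $\mathcal M^H$ and $\mathcal R$ into words in $\mathcal D$ and $\eta^2\mathcal N$. The word $\mathcal D^H$ has coefficient one in both. A word with $j\ge1$ noise factors has coefficient $S^{-j}$ in $\mathcal M^H$ and $S^{-1}$ in $\mathcal R$. So $\mathcal R-\mathcal M^H$ is cone-preserving, and $(1-\alpha)^H\le\rho(\mathcal R)<1$.

Also $1-\alpha\ge\rho(\mathcal D)=\max_i(1-\eta\lambda_i)^2$, where $\lambda_i$ are the eigenvalues of $A$. Together with $-\log(1-\alpha)\le\alpha/(1-\alpha)$, this gives part 1.

For part 2, put $\lambda_i'=\lambda_i-\nu\in(0,2/\eta)$. In an eigenbasis of $A$, the inequality $\mathcal M\preceq(1-\alpha)\,\mathrm{Id}$ reads
$$\langle X,\mathcal AX\rangle\le\sum_{i,j}X_{ij}^2\Big[\frac S\eta\Big(\lambda_i+\lambda_j-\frac\alpha\eta\Big)-(S-1)\lambda_i\lambda_j\Big].$$
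The bracket is at most $\frac S\eta(\lambda_i'+\lambda_j')-(S-1)\lambda_i'\lambda_j'$. Since $\lambda_i'\lambda_j'\le(\lambda_i'+\lambda_j')/\eta$, it is at most $\frac{S+1}\eta(\lambda_i'+\lambda_j')-S\lambda_i'\lambda_j'$. Multiplying by $S\gamma^2$ gives (7).

For part 3, $\mathcal R-(\eta^2\mathcal N)^H/S$ is cone-preserving, so $\|\eta^2\mathcal N\|=\rho(\eta^2\mathcal N)\le S^{1/H}\le\sqrt S$. Thus $\eta^2\|\mathcal A\|\le\sqrt S+4$. The claim follows from $S\gamma^2\le\eta^2/S$. ∎

## Appendix B. Frequency Response of PipeDream

Let $D$ be the diagonal matrix of delays, equal to $S-s$ on block $s$. For a real matrix $B\succ0$, define
$$F_B(\zeta)=\big(B+S(\zeta-1)\zeta^D\big)^{-1}.$$
For $\zeta=e^{i\theta}$ with $\theta\in[0,\pi]$, put
$$x=S\theta,\qquad \omega=S|\zeta-1|=2S\sin(\theta/2)\in[2x/\pi,\,x].$$
The diagonal entries of $S(\zeta-1)\zeta^D$ have the form $i\omega e^{i\varphi}$ with $0\le\varphi\le(S-\frac12)\theta$. Moreover,
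$$\omega\le\pi/2\quad\Longrightarrow\quad0\le\varphi\le\omega.\tag{8}$$
Indeed, in that case $\theta\le\pi^2/(4S)$, so $\omega\ge S\theta(1-\theta^2/24)\ge(S-\frac12)\theta$.

### B.1 Resolvent bounds

**Lemma B.1 (Stability of the mean).** *Let $0<\varepsilon\le1$ and $0\prec B\preceq(\frac\pi2-\varepsilon)I$. Then $F_B^{-1}(\zeta)$ is invertible for all $|\zeta|\ge1$. On the unit circle,*
$$\|F_B\|\le\frac1{\omega\cos\omega}\ \ \text{if }0<\omega<\frac\pi2,\qquad\|F_B\|\le\frac1{\omega-\frac\pi2+\varepsilon}\ \ \text{if }\omega>\frac\pi2-\varepsilon,\tag{9}$$
$$\|F_B\|\le\frac{10}{\varepsilon(\omega+\lambda_{\min}(B))}.\tag{10}$$

*Proof.* By (8), the Hermitian imaginary part of $F_B^{-1}$ is at least $(\omega\cos\omega)I$, which gives the first bound in (9). The second holds because $S(\zeta-1)\zeta^D$ is $\omega$ times a unitary matrix.

Using these bounds on the two sides of $\omega=\frac\pi2-\frac\varepsilon2$ gives $\|F_B\|\le\pi/(\varepsilon\omega)$. For $\omega\le\lambda_{\min}(B)/2$ we also have $\|F_B\|\le2/\lambda_{\min}(B)$. These two estimates imply (10).

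For $t\in(0,1]$, the monic polynomial $\det((\zeta-1)\zeta^D+tB/S)$ therefore has no zero on the unit circle. As $t\to0$, its zeros tend to $0$ or $1$. A zero near $1$, with unit null vector $y$, satisfies
$$\zeta-1=-\frac{t\,y^*By}{S\,y^*\zeta^Dy}=-\frac{t\,y^*By}{S}(1+o(1)),\tag{11}$$
so it lies inside the unit disc. By continuity, all zeros are still inside at $t=1$. ∎

### B.2 A seminorm adapted to the noise

Fix a real matrix $N\succeq0$. For a complex matrix $X$ and a matrix function $F$, define the seminorms
$$\|X\|_N=\|N^{1/2}XN^{1/2}\|_F,\qquad[F]_N^2=\frac S\pi\int_0^\pi\|F(e^{i\theta})\|_N^2\,d\theta.$$
We have $\mathcal B_c(X)=c^2\big(X-(I-B/c)X(I-B/c)\big)$. If $0\prec B\prec2cI$, a geometric series gives
$$K_c:=\langle N,\mathcal B_c^{-1}N\rangle=\frac1{c^2}\sum_{n\ge0}\|(I-B/c)^n\|_N^2.\tag{12}$$
For $c\le1$ we have $\mathcal B_c\preceq c\,\mathcal B_1$, and hence $K_1\le cK_c$.

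Say that $X$ is *dominated* by $g\succ0$ if $|y^*Xa|\le\|g^{1/2}y\|\,\|g^{1/2}a\|$ for all vectors $a,y$. By Cauchy–Schwarz, if $X_1,X_2$ are dominated by $g_1,g_2$, then $X_1+X_2$ is dominated by $g_1+g_2$.

**Lemma B.2 (Domination).** *If $X$ is dominated by $g$, then $\|X\|_N\le\|g\|_N$. In particular, $\|X\|_N\le\|X\|\,\|N\|_F$. If $0\prec B\prec I$ and $g=(k_0(I-B)+k_1B)^{-1}$ with $k_0,k_1>0$, then*
$$\|X\|_N^2\le\frac{K_{1/2}}{4k_0k_1}.\tag{13}$$
*Taking $X=g=I$ gives $\|N\|_F^2\le K_{1/2}/4$.*

*Proof.* Write $X=g^{1/2}Yg^{1/2}$ with $\|Y\|\le1$, and put $P=g^{1/2}Ng^{1/2}$. Then
$$\|X\|_N^2=\operatorname{tr}(PYPY^*)\le\|P\|_F^2=\|g\|_N^2.$$
For (13), put $\xi=(k_1-k_0)/(k_1+k_0)$, so that $g=\frac2{k_0+k_1}\sum_{n\ge0}\xi^n(I-2B)^n$. Cauchy–Schwarz and (12) give
$$\|g\|_N^2\le\frac4{(k_0+k_1)^2(1-\xi^2)}\cdot\frac{K_{1/2}}4=\frac{K_{1/2}}{4k_0k_1}.\qquad∎$$

### B.3 The main estimate

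**Lemma B.3 (Noise amplification).** *For every $N\succeq0$:*

- *(a) If $0\prec B\prec I$, then $[F_B]_N^2\le0.99\,K_{1/2}$.*
- *(b) If $0\prec B\preceq(\frac\pi2-\varepsilon)I$ with $0<\varepsilon\le1$, then $[F_B]_N\le\sqrt{K_1}+C\varepsilon^{-1/2}\|N\|_F$.*

*Proof.* We split the integral $[F_B]_N^2=\frac1\pi\int_0^{S\pi}\|F_B\|_N^2\,dx$ by frequency.

**Low frequencies in both cases: $x\le\pi/4$.** Compare $F_B$ with the synchronous response
$$F_{\rm syn}=\big(B+(\zeta^S-1)I\big)^{-1}=\sum_{n\ge0}(I-B)^ne^{-i(n+1)x}.$$
By Parseval's identity, $\frac1\pi\int_0^\pi\|F_{\rm syn}\|_N^2\,dx=K_1$. For each delay $\tau\in[0,S-1]$,
$$|S(\zeta-1)\zeta^\tau-(\zeta^S-1)|\le|\zeta-1|\sum_{j=0}^{S-1}|\zeta^\tau-\zeta^j|\le\Big(1-\frac1S\Big)\frac{\omega^2}2.$$
We have $\|F_{\rm syn}\|\le1/\sin x$, and (9) gives $\|F_B\|\le1/(\omega\cos x)$. The resolvent identity then yields
$$\|F_B-F_{\rm syn}\|\le\Big(1-\frac1S\Big)\frac x{\sin2x}.$$
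Since $\int_0^{\pi/4}x^2/\sin^2(2x)\,dx=\frac\pi8\log2$, Minkowski's inequality gives
$$\Big(\frac1\pi\int_0^{\pi/4}\|F_B\|_N^2\,dx\Big)^{1/2}\le\sqrt{K_1}+\Big(1-\frac1S\Big)\sqrt{\frac{\log2}8}\,\|N\|_F.\tag{14}$$
On the remaining range, $\omega\ge2S\sin\frac\pi{8S}\ge4\sin\frac\pi{16}>0.78$.

**Completion of (b).** For $0.78\le\omega\le\pi$ we have $dx\le2\,d\omega$. Applying (9) on the two sides of $\frac\pi2-\frac\varepsilon2$ bounds $\int\|F_B\|^2dx$ over this range by $O(1/\varepsilon)$. For $\omega\ge\pi$ we have $\|F_B\|\le2/\omega\le\pi/x$, which contributes $O(1)$. Lemma B.2 and (14) now give (b).

**Low frequencies in case (a).** Here $K_1\le K_{1/2}/2$ and $\|N\|_F^2\le K_{1/2}/4$. By (14), the contribution of this range is at most
$$\Big(\frac1{\sqrt2}+\Big(1-\frac1S\Big)\sqrt{\frac{\log2}{32}}\Big)^2K_{1/2}\le\Big(0.73-\frac{0.24}S\Big)K_{1/2}.\tag{15}$$

**Middle frequencies in case (a): $x\ge\pi/4$ and $\omega\le5/4$.** Put $\psi=\pi/4+\omega$. By (8), $\psi-\varphi\in[\pi/4,3\pi/4]$, so
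$$\operatorname{Re}(e^{-i\psi}\,i\omega e^{i\varphi})=\omega\sin(\psi-\varphi)\ge\omega/\sqrt2.$$
Also $\cos\psi\ge-(\omega-\pi/4)_+$. The Hermitian part of $e^{-i\psi}F_B^{-1}$ is therefore at least
$$k=k_0(I-B)+k_1B,\qquad k_0=\frac\omega{\sqrt2},\quad k_1=\frac\omega{\sqrt2}-\Big(\omega-\frac\pi4\Big)_+.$$

We claim $k_0k_1\ge0.3$. On $[0.78,\pi/4]$ the product equals $\omega^2/2\ge0.304$. On $[\pi/4,5/4]$ it is concave, with endpoint values above $0.308$ and $0.37$.

In particular $k\succ0$. The Hermitian part of $e^{-i\psi}k^{-1/2}F_B^{-1}k^{-1/2}$ is at least $I$, so $\|k^{1/2}F_Bk^{1/2}\|\le1$. Thus $F_B$ is dominated by $k^{-1}$. This range of $x$ has length at most $4\arcsin\frac5{16}-\frac\pi4<0.486$. By (13), it contributes at most
$$\frac{0.486}{1.2\,\pi}K_{1/2}\le0.129\,K_{1/2}.\tag{16}$$

**High frequencies in case (a): $\omega\ge5/4$.** If $y=F_Ba$, then $\|a-By\|=\omega\|y\|$. With $W=(\omega^2I-B^2)^{-1}$, completing the square gives
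$$\|W^{-1/2}(y+WBa)\|=\omega\|W^{1/2}a\|.$$
So $F_B+WB$ is dominated by $\omega W$. Hence $F_B$ is dominated by $\omega W+WB=(\omega I-B)^{-1}$, and (13) applies with $k_0=\omega$ and $k_1=\omega-1$.

To integrate, put $h=1/(2S)\le1/4$ and $p=h\cot(\theta/2)$. Then $dp=-dx/\omega^2$ and $1/\omega=\sqrt{p^2+h^2}$. The variable $p$ ranges over $[0,p_0]$, where $p_0=\sqrt{0.64-h^2}$. By convexity, $\sqrt{p^2+h^2}\le h+(0.8-h)p/p_0$. Therefore
$$\int\frac{dx}{\omega(\omega-1)}=\int_0^{p_0}\frac{dp}{1-\sqrt{p^2+h^2}}\le\sqrt{\frac{0.8+h}{0.8-h}}\,\log5\le(1+1.6h)\log5.$$
After division by $4\pi$, this range contributes at most
$$\Big(0.129+\frac{0.103}S\Big)K_{1/2}.\tag{17}$$
The sum of (15), (16) and (17) is at most $0.99\,K_{1/2}$. ∎

## Appendix C. Proof of the Transfer Theorem

### C.1 Closing the noise loop

**Lemma C.1 (Loop gain).** *Let $r\in(0,1]$, and suppose that $F(\zeta)=F_{S\gamma A}(r\zeta)$ exists for all $|\zeta|\ge1$. Define*
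$$\widehat{\mathcal A}=S\gamma^2\mathcal A,\qquad\mathcal L(X)=\frac S{2\pi}\int_{-\pi}^{\pi}F(e^{i\theta})XF(e^{i\theta})^*\,d\theta,\qquad\rho=\rho(\widehat{\mathcal A}\mathcal L).$$

1. *If $\rho<1$, then PD satisfies $\mathbb E\|w_t\|^2=O(r^{2t})$.*
2. *If $\rho>0$, there is a nonzero $N\succeq0$ such that*
$$\rho\,\langle N,\mathcal B^{-1}N\rangle\le[F]_N^2\qquad\text{whenever }\mathcal B\succ0\text{ and }\widehat{\mathcal A}\preceq\mathcal B.\tag{18}$$

*Proof.* Write (2) as the mean recursion driven by the input $-\gamma(A_{m_t}-A)z_t$. The transfer function from this input to $z$ is
$$(\gamma A+(\zeta-1)\zeta^D)^{-1}=S\,F_{S\gamma A}(\zeta)=\sum_{t\ge1}\Psi_t\zeta^{-t}.$$
Its poles lie in $|\zeta|<r$. So $\Psi_t$ and $\bar z_t=\mathbb Ez_t$ are $O(r_0^t)$ for some $r_0<r$. By Parseval's identity, $\mathcal L(X)=S^{-1}\sum_tr^{-2t}\Psi_tX\Psi_t^\top$, which is cone-preserving.

The inputs are martingale differences. Thus $Z_t=\mathbb E[z_tz_t^\top]$ satisfies
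$$Z_t=\bar z_t\bar z_t^\top+\gamma^2\sum_{j<t}\Psi_{t-j}\,\mathcal N(Z_j)\,\Psi_{t-j}^\top.$$
Put $X_n=\sum_{t\le n}r^{-2t}Z_t$ and $\bar X=\sum_tr^{-2t}\bar z_t\bar z_t^\top$. Since $\mathcal N(Z_j)\preceq\mathcal A(Z_j)$, we get $X_n\preceq\bar X+\mathcal L\widehat{\mathcal A}X_n$.

If $\rho<1$, iterating gives $X_n\preceq\sum_k(\mathcal L\widehat{\mathcal A})^k\bar X$, a finite bound independent of $n$. Each block of $w$ is a time shift of the same block of $z$, so part 1 follows.

For part 2, take a Perron eigenvector $N\succeq0$ of $\widehat{\mathcal A}\mathcal L$, and put $Y=\mathcal LN$. Then $\widehat{\mathcal A}Y=\rho N$. From $0\preceq\widehat{\mathcal A}\preceq\mathcal B$ we get $\widehat{\mathcal A}\mathcal B^{-1}\widehat{\mathcal A}\preceq\widehat{\mathcal A}$. Hence
$$\rho^2\langle N,\mathcal B^{-1}N\rangle\le\langle Y,\widehat{\mathcal A}Y\rangle=\rho\langle\mathcal LN,N\rangle=\rho\,[F]_N^2.\qquad∎$$

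### C.2 Proof of Theorem 4.1

Take $\varepsilon=1/2$ in case (a). In case (b), take $\varepsilon=2C_0/\sqrt S$ and $S_0=4C_0^2$. In both cases $\varepsilon\le1$ and $2c\le\frac\pi2-\varepsilon$.

For $\beta\in(0,1]$, with $\alpha$ from Lemma A.1, put
$$\nu=(1-\beta)\frac\alpha{2\eta},\qquad r=1-\gamma\nu,\qquad B=S\gamma(A-\nu I),\qquad F(\zeta)=F_{S\gamma A}(r\zeta).$$
The choice $\beta=1$ will give stability for every $\kappa$. The choice $\beta<1$ will give (3).

**Step 1: shifting the circle.** We show that $F$ exists on $|\zeta|\ge1$ and that, for every $N\succeq0$,
$$[F]_N\le[F_B]_N+\vartheta\|N\|_F.\tag{19}$$
If $\beta=1$, then $F=F_B$, and Lemma B.1 gives the claim with $\vartheta=0$.

Let $\beta<1$, and put $b=S\gamma\mu\le2/\kappa$. Since $\nu\le(1-\beta)\mu$, we have $S(1-r)\le b$ and $\lambda_{\min}(B)\ge\beta b$. On the unit circle, $E=F^{-1}-F_B^{-1}$ is diagonal, with entries
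$$S(\zeta-1)\zeta^\tau(r^\tau-1)+S(1-r)(1-r^\tau\zeta^{\tau+1}).$$
Hence $\|E\|\le\omega b+b(b+\omega)\le2b(\omega+b)$. By (10), $\|F_B\|\le10/(\varepsilon\beta(\omega+b))$.

So $\|E\|\,\|F_B\|\le\frac12$ once $\kappa\ge80/(\varepsilon\beta)$. In that case $F$ exists on the unit circle, and
$$\|F-F_B\|\le2\|E\|\,\|F_B\|^2\le\frac{400\,b}{\varepsilon^2\beta^2(\omega+b)}.$$
Integrating with $\omega\ge2x/\pi$ gives (19) with $\vartheta=400/(\varepsilon^2\beta^2\sqrt\kappa)$.

The same argument for each $\beta'\in[\beta,1]$ shows that $F_{S\gamma A}$ exists on the annulus $r\le|\zeta|\le1$. Lemma B.1 covers $|\zeta|\ge1$. So Lemma C.1 applies.

**Step 2: the loop gain is below one.** We may assume $\rho>0$. Take $N$ from Lemma C.1, and note that (18) forces $[F]_N>0$.

In case (a), (7) gives $\widehat{\mathcal A}\preceq\mathcal B_c\preceq\mathcal B_{1/2}$. By (18), (19), and Lemmas B.2 and B.3(a),
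$$\sqrt{\rho K_{1/2}}\le[F]_N\le\big(\sqrt{0.99}+\vartheta/2\big)\sqrt{K_{1/2}}.$$

In case (b), we have $\widehat{\mathcal A}\preceq\mathcal B_c\preceq\frac\pi4\mathcal B_1$ and $\widehat{\mathcal A}\preceq\frac5{\sqrt S}\mathrm{Id}$. Applying (18) to each bound gives
$$\rho K_1\le\frac\pi4[F]_N^2,\qquad\rho\|N\|_F^2\le\frac5{\sqrt S}[F]_N^2.$$
Substituting into (19) and Lemma B.3(b), and dividing by $[F]_N$, we obtain
$$\sqrt\rho\le\frac{\sqrt\pi}2+C\sqrt{\frac5{2C_0}}+\sqrt5\,\vartheta.$$
The first term is below $0.89$. Fix $C_0$ so that the second is at most $0.1$.

In both cases, $\rho<1$ when $\vartheta=0$, and also when $\kappa$ exceeds a threshold depending only on $S$ and $\beta$.

**Step 3: conclusion.** For $\beta=1$ we have $r=1$ and $\rho<1$. The poles of $F_{S\gamma A}$ lie strictly inside the unit disc and $\rho$ is continuous in $r$. So Lemma C.1 also applies with some $r<1$, and PD is stable.

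For $\beta<1$ and large $\kappa$, Lemma C.1 gives
$$v_{\rm PD}(\gamma)\ge-\log r\ge\gamma\nu=\frac{(1-\beta)c\,\alpha}{2(S+1)}.$$
Combining this with (6) proves (3). ∎

## Appendix D. Extremal Instances

### D.1 Proof of Theorem 4.2

**Upper bounds.** Apply (3) to every stable $\eta$, let $\kappa_0\to\infty$, and then let $\beta\to0$. This gives
$$Q_{S,H}\le\frac{H(S+1)}{c\,(SH+S-1)}.$$
The choice $c=1/2$ yields the upper bound in (4). The choice $c=\pi/4-C_0/\sqrt S$ yields the upper bound in (5).

**Lower bound.** Take $d=S$, $M=1$ and $A=\operatorname{diag}(L,\mu,\dots,\mu)$, with one coordinate per stage. Under PD, the first coordinate follows the recursion in (1) with $\tau=S-1$ and $a=\gamma L$.

Its constant initial history is a multiple of the state reached from $(0,\dots,0,1)$ after $\tau$ steps. The first $\tau+1$ states of that orbit form a basis. So this coordinate tends to zero only if the recursion is asymptotically stable, which requires $\gamma L<2\sin\frac\pi{4S-2}$.

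The last coordinate follows undelayed gradient descent with curvature $\mu$. Hence
$$v_{\rm PD}^\star\le-\log\Big(1-\frac2\kappa\sin\frac\pi{4S-2}\Big).$$
LocalSGD with $\eta=2/(L+\mu)$ has speed $\frac H{SH+S-1}\log\frac{\kappa+1}{\kappa-1}$. Letting $\kappa\to\infty$ gives the lower bound in (4). That bound equals $\frac4\pi\frac H{H+1}+O(1/S)$, which completes (5).

**Tuning $H$.** The threshold $\kappa_0$ in Theorem 4.1 does not depend on $H$, so the upper bounds hold for all $H$ at once. For $H=1$ they give $1+O(1/S)$, and for $H\ge2$ they give at most $4/\pi+O(S^{-1/2})$. The instance above, with $H\to\infty$, gives the matching lower bound. ∎

### D.2 Proof of Proposition 5.1

Put $\gamma=(1+q)^S$, and define $u\in\mathbb R^S$ by
$$\gamma\sum_{s=1}^Su_s^2\,\zeta^{s-1}=(\zeta+q)^S-\zeta^S+\zeta^{S-1}.$$
The right side has degree $S-1$ and positive coefficients, so $u$ exists. Setting $\zeta=1$ shows that $\|u\|=1$.

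Take $A=uu^\top+\mu I$ with one coordinate per stage, so that $\kappa=1+1/\mu$. At $\mu=0$, the matrix determinant lemma gives
$$\det\big((\zeta-1)\zeta^D+\gamma uu^\top\big)=(\zeta-1)^{S-1}\,\zeta^{(S-1)(S-2)/2}\,(\zeta+q)^S.$$
As $\mu\to0$, every characteristic root of PD therefore tends to $0$, $-q$ or $1$.

As in (11), a root tending to $1$, with unit null vector $y$, equals $1-\gamma\,y^*Ay\,(1+o(1))$. Since $y^*Ay\ge\mu$, its modulus is at most $1-\gamma\mu(1-o(1))$. Thus $v^\star_{\rm PD}\ge\gamma\mu(1-o(1))$.

On the other hand, (6) and $\alpha<4/\kappa$ give, for every $H$,
$$v^\star_{\rm LS}\le\frac2{S(\kappa-4)}=\frac{2\mu}S(1+o(1)).$$
The lower limit of the ratio is therefore at least $S\gamma/2$. ∎
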